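\documentclass[leqno,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}
\newtheorem{assump}{Assumption}
\theoremstyle{definition}
\newtheorem{definit}{Definition}
\newtheorem{rem}{Remark}[section]
\newcommand{\A}{\mathcal A}
\newcommand{\G}{\mathcal G}
\newcommand{\F}{\mathcal F}
\newcommand{\Sj}{\mathcal S_j}
\newcommand{\C}{\mathbb C}
\newcommand{\ii}{\mathrm i}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ran}{ran}

\title{ADMM for Blind Ptychographic Phase Retrieval: Convergence without Sufficient Overlap and Sharp Penalty Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
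Blind ptychography recovers an image and the probe that illuminates it from diffraction intensities. The alternating direction method of multipliers (ADMM) of Chang, Enfedaque and Marchesini is a fast solver for this problem. Its convergence theorem assumes a sufficient-overlap condition along the iteration, and a penalty at least $10^5$ times larger than those used in the accompanying experiments. We first remove the overlap condition. From every starting point, with or without proximal terms, the exit waves, the multipliers and all lit pixels converge at a polynomial rate, and every cluster point is stationary. The penalty bound in this result cannot be lowered. Next, we determine exactly which penalties guarantee local convergence at noise-free solutions. The threshold is a constant $\gamma_\star\in(0.074,0.075)$ for the amplitude metric and $2\gamma_\star$ for the Poisson metric, whatever the data, the scan and the smoothing parameter. At nondegenerate solutions the convergence is linear and persists under small noise. One extra probe update per iteration reduces the local threshold to zero.
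\end{abstract}

\noindent\textbf{Key words.} Blind ptychography; phase retrieval; ADMM; {\L}ojasiewicz inequality; numerical range

\noindent\textbf{AMS subject classifications.} 49N45, 65K10, 78A46, 90C26

\section{Introduction}
In ptychography, a coherent probe is moved across a specimen and a far-field diffraction pattern is recorded at each position. We use the discrete setting of \cite{CEM}. The image $u\in\C^n$ and the probe $\omega\in\C^{\bar m}$ are square arrays stored as vectors. For $0\le j\le J-1$, the binary matrix $\Sj$ extracts the window of frame $j$, so that $(\Sj u)(t)=u(\iota_j(t))$ for an injective index map $\iota_j$. With $\F$ the unitary discrete Fourier transform and $m=J\bar m$, let $\A(\omega,u)\in\C^m$ be the stack of the vectors $\F(\omega\circ\Sj u)$, where $\circ$ is the entrywise product. Given intensities $f\in\mathbb R^m_+$, the blind ptychographic phase retrieval problem is
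\begin{equation}\label{BPPR}
\text{BP-PR:}\qquad\text{find }(\omega,u)\text{ with }|\A(\omega,u)|^2=f .
\end{equation}

\subsection{State-of-the-art convergence results}

\subsubsection{ADMM for BP-PR}
Chang, Enfedaque and Marchesini \cite{CEM} minimize a smoothed misfit $\G(\A(\omega,u))$ under amplitude bounds by a generalized ADMM with penalty $\beta$. Their main result \cite[Theorem 1]{CEM} gives convergence to a stationary point under three hypotheses:
\begin{itemize}
\item[\textbf{i)}] the preconditioning matrices are bounded;
\item[\textbf{ii)}] the probe and image subproblems are strongly convex, uniformly over all iterations (\emph{sufficient overlap});
\item[\textbf{iii)}] $\beta>4L$, where $L$ is a Lipschitz constant of $\nabla\G$.
\end{itemize}
Proximal terms can enforce ii). For the standard ADMM, which has no such terms and is used in most experiments of \cite{CEM}, it remains an assumption on the unknown iterates.

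\subsubsection{Other global results}
Gao, Goldfarb and Curtis \cite{GGC} treat ADMM with general multiaffine constraints and a large penalty. Their theorem on convergence of the whole sequence requires every block to enter some constraint through an injective linear map, which is not the case here. Further results for nonlinear coupling, including rates from {\L}ojasiewicz-type inequalities, appear in \cite{HP,Chao}. For two blocks with a linear constraint, Themelis and Patrinos \cite{TP} obtained tight penalty bounds. For BP-PR itself, convergence guarantees are also available for proximal alternating minimization \cite{Hesse} and for gradient methods \cite{Melnyk}.

\subsubsection{Small penalties}
When the probe is known, ADMM has two blocks and is a Douglas--Rachford method. Fannjiang and Zhang \cite{FZ} showed, for the amplitude metric, that its linearization at a nonvanishing solution is nonexpansive for every penalty; see also \cite{CF}. An unknown probe adds a third block, and three-block ADMM can diverge even on convex problems \cite{CHYY}. Lin, Ma and Zhang \cite{LMZ} allow every penalty for convex three-block problems whose last function has condition number below $1.0798$. That result does not cover even the linearization of BP-PR, since the Hessian of $\G$ is singular at every solution.

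\subsection{Motivations and Contributions}
Hypothesis ii) can fail in a successful reconstruction (Remark \ref{remSO}). Hypothesis iii), with the smoothing parameter and the value of $L$ given in \cite{CEM}, asks for $\beta>8\times10^4$ for the amplitude metric and $\beta>8\times10^8$ for the Poisson metric. The penalties reported there for these metrics lie between $0.04$ and $0.5$. We address both gaps.
\begin{itemize}
\item We drop ii) and weaken iii) to a sharp bound (Theorem \ref{thmG} and Proposition \ref{propCycle}). The result contains \cite[Theorem 1]{CEM} and adds a rate.
\item We prove local convergence of the unmodified algorithm for all $\beta\ge0.075$ with the amplitude metric and all $\beta\ge0.15$ with the Poisson metric (Theorem \ref{thmL}). The solution need not be unique or nondegenerate. The exact threshold is identified, and every smaller penalty fails on an explicit ptychographic instance (Proposition \ref{propUnstable}). To our knowledge, no data-independent penalty was previously known to suffice for this algorithm.
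\item We show that a second probe update, which costs no Fourier transform, gives local convergence for every $\beta>0$ (Theorem \ref{thmS}).
\end{itemize}
Sections \ref{secModel} and \ref{secAlg} describe the model and the algorithms. Section \ref{secConv} states the convergence results, which are proved in the appendices. Section \ref{secEx} contains the examples showing sharpness, and section \ref{secEnd} concludes.

\section{The Model}\label{secModel}
We regard $\C^d$ as a real space with inner product $\ip ab=\Re\sum_t a(t)\overline{b(t)}$. Gradients, Hessians and adjoints $(\cdot)^T$ refer to this inner product, and $\|a\|_W^2=\ip{Wa}a$. For $\varepsilon>0$, the amplitude metric (pAGM) and the Poisson metric (pIPM) of \cite{CEM} are, up to an additive constant,
\[
\G(z)=\begin{cases}
\frac12\sum_t\big(\sqrt{|z(t)|^2+\varepsilon}-\sqrt{f(t)+\varepsilon}\big)^2&\text{(pAGM)},\\[1mm]
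\frac12\sum_t\Big(|z(t)|^2-f(t)-(f(t)+\varepsilon)\log\frac{|z(t)|^2+\varepsilon}{f(t)+\varepsilon}\Big)&\text{(pIPM)}.
\end{cases}
\]
Both are real-analytic in $(z,f)$, nonnegative, and zero exactly when $|z|^2=f$. Writing $x=(\omega,u)$, Model I of \cite{CEM} reads
\begin{equation}\label{model}
\min_{x\in\mathscr X_1\times\mathscr X_2}\phi(x):=\G(\A(\omega,u)),
\end{equation}
where $\mathscr X_1=\{\|\omega\|_\infty\le C_\omega\}$ and $\mathscr X_2=\{\|u\|_\infty\le C_u\}$. Put $\kappa=1$ for pAGM and $\kappa=2$ for pIPM, and define
\[
\rho=\Big(1+\frac{\|f\|_\infty}{\varepsilon}\Big)^{\kappa/2}-1,\qquad
\ell=\begin{cases}1&\text{(pAGM)},\\ (9+\rho)/8&\text{(pIPM)},\end{cases}
\qquad\beta_0=\max\{2\rho,\ell\}.
\]
If $\varepsilon\le\|f\|_\infty/2$, then $\beta_0=2\rho$. The Lipschitz constant in \cite{CEM} is $L=2\rho+3$, so hypothesis iii) is $\beta>8\rho+12$.

\begin{lem}[Curvature]\label{lemCurv}
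For all $z$ we have $-\rho I\preceq\nabla^2\G(z)\preceq\ell I$. If $|z|^2=f$, then $\nabla\G(z)=0$ and $H=\nabla^2\G(z)$ is given by
\begin{equation}\label{eqH}
(Hv)(t)=\frac{\kappa\,\Re\big(\overline{z(t)}v(t)\big)}{f(t)+\varepsilon}\,z(t).
\end{equation}
In particular, $0\preceq H\prec\kappa I$.
\end{lem}
\begin{proof}
It suffices to consider one coordinate. The gradient is $(1-q)z$ with $q=\big(\frac{f+\varepsilon}{|z|^2+\varepsilon}\big)^{\kappa/2}$. The Hessian has the eigenvalue $1-q\ge-\rho$ in the direction $\ii z$, and the eigenvalue $1-q+\kappa q|z|^2/(|z|^2+\varepsilon)$ in the direction $z$. For $\kappa=1$ the latter is at most $1$. For $\kappa=2$ it equals $1+(f+\varepsilon)(|z|^2-\varepsilon)/(|z|^2+\varepsilon)^2\le1+(f+\varepsilon)/(8\varepsilon)$. Setting $|z|^2=f$ gives \eqref{eqH}.
\end{proof}

\section{Numerical Algorithms}\label{secAlg}
For $X=(\omega,u,z,\Lambda)$, the augmented Lagrangian of the splitting $z=\A(\omega,u)$ is $\Upsilon=\mathcal L+\mathbb I_{\mathscr X_1}(\omega)+\mathbb I_{\mathscr X_2}(u)$, where $\mathbb I$ denotes an indicator function and
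\[
\mathcal L(X)=\G(z)+\ip{\Lambda}{z-\A(\omega,u)}+\tfrac\beta2\|z-\A(\omega,u)\|^2 .
\]

\subsection{Generalized ADMM}
Fix $\alpha_1,\alpha_2>0$ and diagonal matrices $M_1^k,M_2^k\succeq0$. \textbf{Algorithm 1}, which is Algorithm 1 of \cite{CEM}, iterates
\[
\left\{\begin{aligned}
&\text{Step 1:}&\omega^{k+1}&\in\arg\min_\omega\Upsilon(\omega,u^k,z^k,\Lambda^k)+\tfrac{\alpha_1}2\|\omega-\omega^k\|^2_{M_1^k},\\
&\text{Step 2:}&u^{k+1}&\in\arg\min_u\Upsilon(\omega^{k+1},u,z^k,\Lambda^k)+\tfrac{\alpha_2}2\|u-u^k\|^2_{M_2^k},\\
&\text{Step 3:}&z^{k+1}&\in\arg\min_z\Upsilon(\omega^{k+1},u^{k+1},z,\Lambda^k),\\
&\text{Step 4:}&\Lambda^{k+1}&=\Lambda^k+\beta\big(z^{k+1}-\A(\omega^{k+1},u^{k+1})\big).
\end{aligned}\right.
\]
The \emph{standard} ADMM has $M_1^k=M_2^k=0$, and the \emph{default initialization} is $z^0=\A(x^0)$, $\Lambda^0=0$. We allow any $X^0$ and any choice among minimizers. The objectives of Steps 1 and 2 are convex quadratics on $\mathscr X_1$ and $\mathscr X_2$, with Hessians
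\begin{equation}\label{eqW}
W_1^k=\beta\diag\Big(\sum\nolimits_j|\Sj u^k|^2\Big)+\alpha_1M_1^k,\qquad
W_2^k=\beta\diag\Big(\sum\nolimits_j\Sj^T|\omega^{k+1}|^2\Big)+\alpha_2M_2^k .
\end{equation}
We call their diagonal entries the \emph{weights} of the probe and image pixels. Sufficient overlap \cite[Assumption 1]{CEM} is equivalent to a positive lower bound on all weights at all iterations. Steps 3 and 4 imply
\begin{equation}\label{eqLam}
\Lambda^k=-\nabla\G(z^k)\qquad(k\ge1).
\end{equation}

\subsection{ADMM with a symmetric sweep}
\textbf{Algorithm 2} is the standard ADMM with the following step inserted before Step 3:
\[
\text{Step 2$'$:}\qquad\text{replace }\omega^{k+1}\text{ by a minimizer of }\Upsilon(\,\cdot\,,u^{k+1},z^k,\Lambda^k).
\]
This step is entrywise and reuses the vectors $\F^{-1}(z_j^k+\Lambda_j^k/\beta)$ from Step 1. Sweeps of this form were used for convex conic programs by Sun, Toh and Yang \cite{STY}.

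\section{Convergence Analysis}\label{secConv}
The proof in \cite{CEM} combines sufficient decrease, a relative error bound and the {\L}ojasiewicz inequality. Without sufficient overlap, the decrease no longer controls $\|X^{k+1}-X^k\|$, and we bound the subgradient at an auxiliary point instead. For small $\beta$, the decrease of $\Upsilon$ is itself unavailable, and we build a different Lyapunov function. Throughout, $E_\omega^{k+1}=\omega^{k+1}-\omega^k$, and likewise for $u$, $z$ and $\Lambda$. The letters $c,C$ denote positive constants independent of $k$, which may change from line to line.

\subsection{Global convergence of Algorithm 1}
Let $D_k=\Upsilon(X^k)-\Upsilon(X^{k+1})$.

\begin{lem}[Sufficient decrease and boundedness]\label{lemDec}
If $\beta>\beta_0$, then $\{X^k\}$ is bounded. For $k\ge1$ we have $\Upsilon(X^k)\ge0$ and
\[
D_k\ge\tfrac12\|E_\omega^{k+1}\|^2_{W_1^k}+\tfrac12\|E_u^{k+1}\|^2_{W_2^k}
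+\tfrac{\beta-\beta_0}2\|E_z^{k+1}\|^2+\big(\tfrac1{\beta_0}-\tfrac1\beta\big)\|E_\Lambda^{k+1}\|^2 .
\]
\end{lem}
The proof, in Appendix \ref{apDec}, uses the two curvature bounds separately, as is done in \cite{TP}.

\begin{lem}[Relative error at an auxiliary point]\label{lemRel}
Let $\beta>\beta_0$ and let $\{M_1^k\}$, $\{M_2^k\}$ be bounded. For $k\ge2$ there is a point $\widetilde X^k$ with
\begin{gather*}
\|\widetilde X^k-X^k\|^2\le CD_k,\qquad 0\le\Upsilon(X^k)-\Upsilon(\widetilde X^k)\le2D_k,\\
\dist\big(0,\partial\Upsilon(\widetilde X^k)\big)^2\le C(D_{k-1}+D_k).
\end{gather*}
\end{lem}
See Appendix \ref{apRel}. The point $\widetilde X^k$ is a projected gradient step that the algorithm never computes, and its construction needs only an upper bound on the weights. Comparing an exact block step with a gradient step is an idea from the analysis of alternating minimization \cite{Beck}. Auxiliary points also appear in the {\L}ojasiewicz analysis of \cite{BPR}.

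\begin{definit}
The probe pixel $t$ and the image pixel $\iota_j(t)$ are \emph{neighbors}, for every $j$. Given $z^\infty\in\C^m$, both are \emph{bright} if $(\F^{-1}z_j^\infty)(t)\ne0$. A pixel is \emph{lit} if it has a bright neighbor.
\end{definit}
Every bright pixel is lit, so an unlit pixel contributes only zeros to the exit waves $\F^{-1}z_j^\infty$.

\begin{thm}\label{thmG}
Let $\beta>\beta_0$, and let $\{M_1^k\}$, $\{M_2^k\}$ be bounded, possibly zero. For every sequence generated by Algorithm 1 there are $z^\infty\in\C^m$ and $\nu>0$ with the following properties.
\begin{itemize}
\item[(a)] The sequences $z^k$ and $\A(\omega^k,u^k)$ converge to $z^\infty$, and $\Lambda^k$ converges to $-\nabla\G(z^\infty)$. Each has finite length and error $O(k^{-\nu})$.
\item[(b)] The sequence $\{X^k\}$ is bounded, and every cluster point $X^\infty$ satisfies $0\in\partial\Upsilon(X^\infty)$.
\item[(c)] The value of every pixel whose weights have a positive lower limit converges, with finite length and error $O(k^{-\nu})$. This includes every pixel that is lit for $z^\infty$.
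\end{itemize}
In particular, $X^k$ converges to a stationary point at the rate $O(k^{-\nu})$ if sufficient overlap holds or if all pixels are lit.
\end{thm}
The proof is given in Appendix \ref{apG}.

\begin{rem}\label{remSO}
In a raster scan that does not wrap around, a corner pixel of the image meets only a corner pixel of the probe. For a probe with a round aperture, that entry is zero. Every run of the standard ADMM that converges to the true probe then violates sufficient overlap. Theorem \ref{thmG} applies to such runs.
\end{rem}

\subsection{Local convergence of Algorithm 1}
Fix $x^\star=(\omega^\star,u^\star)$, and put $z^\star=\A(x^\star)$, $f^\star=|z^\star|^2$ and $X^\star=(x^\star,z^\star,0)$.

\begin{assump}\label{assL}
The point $x^\star$ is interior to $\mathscr X_1\times\mathscr X_2$. The preconditioners have the form $M_1^k=M_1(u^k)$, $M_2^k=M_2(\omega^{k+1})$, with $M_1$ continuous at $u^\star$ and $M_2$ continuous at $\omega^\star$. The matrices $W_1,W_2$ obtained by evaluating \eqref{eqW} at $x^\star$ are positive definite.
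\end{assump}
No condition is placed on the iterates. The last requirement holds for all constant positive definite preconditioners. For the standard ADMM, it says that $\sum_j|\Sj u^\star|^2$ and $\sum_j\Sj^T|\omega^\star|^2$ have no zero entry.

Let $A_1=\A(\cdot,u^\star)$, $A_2=\A(\omega^\star,\cdot)$ and $B=[A_1\ A_2]$, and let $H$ be the Hessian \eqref{eqH} at $(z^\star,f^\star)$. Define
\[
T=\begin{pmatrix}W_1&0\\ \beta A_2^TA_1&W_2\end{pmatrix}^{-1},\qquad Q_i=I-\beta A_iW_i^{-1}A_i^T .
\]
Since $W_i\succeq\beta A_i^TA_i$, we have $0\preceq Q_i\preceq I$ and $\ip{T^{-1}v}v\ge\frac12(\|v_1\|_{W_1}^2+\|v_2\|_{W_2}^2)$. Together with block multiplication, this gives
\begin{equation}\label{eqT}
\ip{Tg}g>0\quad(g\ne0),\qquad I-\beta BTB^T=Q_2Q_1 .
\end{equation}
Solutions of \eqref{BPPR} are never isolated, so we linearize in the \emph{residual}
\[
r=(g,\xi)=\big(\nabla\phi(x),\,z-\A(x)\big)
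\]
rather than in the distance to $X^\star$. For an arbitrary pair $r=(g,\xi)$, define
\begin{equation}\label{eqR}
\begin{aligned}
v&=T\big(B^T(\beta I-H)\xi-g\big),\\
Rr&=\big(g+B^THBv,\ (\beta I+H)^{-1}H(\xi-Bv)\big),\\
\psi(r)&=\ip gv+\tfrac12\ip{HBv}{Bv}.
\end{aligned}
\end{equation}

\begin{lem}[Linearization]\label{lemLin}
Let Assumption \ref{assL} hold and $\beta>0$. Let $X^+$ be obtained from $X$ by one iteration with data $f$. As $(X,f)\to(X^\star,f^\star)$, we have $X^+\to X^\star$. If also $\Lambda=-\nabla\G(z)$, then in the same limit
\[
\|X^+-X\|=O(\|r\|),\qquad r^+=Rr+o(\|r\|),\qquad\phi(x^+)-\phi(x)=\psi(r)+o(\|r\|^2).
\]
\end{lem}
See Appendix \ref{apLin}. The eigenvalues of $R$ other than $1$ that could cause instability are roots of
\[
\chi_{\gamma,w}(\lambda)=(1+\gamma)\lambda^2-(\gamma+2w)\lambda+w,
\]
where $\gamma>\beta/\kappa$ and $w$ lies in the numerical range of $Q_2Q_1$. Their location is decided by the polynomial
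\begin{equation}\label{eqPi}
\Pi(\gamma,s)=3\gamma^3+(8-s-s^2)\gamma^2+6(1-s^3)\gamma+(1-s)(1+2s+3s^2-6s^3-3s^4).
\end{equation}

\begin{lem}[Root location]\label{lemRoot}
The function $\gamma\mapsto\min_{0\le s\le1}\Pi(\gamma,s)$ has a unique positive zero $\gamma_\star$, and $0.074<\gamma_\star<0.075$. All roots $\lambda\ne1$ of $\chi_{\gamma,w}$ satisfy $|\lambda|<1$ in each of the following cases:
\begin{itemize}
\item[(a)] $\gamma>0$ and $w\in[0,1]$;
\item[(b)] $\gamma>\gamma_\star$ and $w=p^*Q_2Q_1p$, for a complex unit vector $p$ and Hermitian matrices $0\preceq Q_1,Q_2\preceq I$.
\end{itemize}
\end{lem}

\begin{lem}[Spectrum]\label{lemSpec}
Let Assumption \ref{assL} hold and $\beta\ge\kappa\gamma_\star$. Then $\ker(R-I)\cap\ran(R-I)=\{0\}$, the form $\psi$ is negative definite on $\ker(R-I)$, and all eigenvalues $\lambda\neq1$ of $R$ satisfy $|\lambda|<1$.
\end{lem}
These lemmas are proved in Appendices \ref{apRoot} and \ref{apSpec}. For a linear rate we need uniqueness to first order, up to the unavoidable ambiguities.

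\begin{definit}
Let $\Gamma$ be the closed group of invertible real-linear maps $S$ with $|\A(Sx)|=|\A(x)|$ for all $x$. The point $x^\star$ is \emph{nondegenerate} if the derivative of $x\mapsto|\A(x)|^2$ at $x^\star$ vanishes only on the tangent space of the orbit $\Gamma x^\star$.
\end{definit}
The group $\Gamma$ contains the scalings and global phases. It also contains the phase ramps and periodic raster ambiguities whenever the scan admits them.

\begin{thm}\label{thmL}
Let Assumption \ref{assL} hold and let
\[
\beta\ge\kappa\gamma_\star .
\]
For every neighborhood $U$ of $X^\star$ there is $\delta>0$ such that Algorithm 1, started with $\|X^0-X^\star\|<\delta$, has the following properties.
\begin{itemize}
\item[(a)] If $f=f^\star$, then $X^k$ stays in $U$ and converges with finite length to a point $(x^\infty,\A(x^\infty),0)$, where $x^\infty$ solves \eqref{BPPR}.
\item[(b)] If $x^\star$ is nondegenerate and $\|f-f^\star\|<\delta$, then $X^k$ stays in $U$ and converges R-linearly. The limit $x^\infty$ is a local minimizer of \eqref{model}, and $\dist(x^\infty,\Gamma x^\star)\le C\|f-f^\star\|$ with $C$ independent of $f$ and $X^0$.
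\end{itemize}
\end{thm}
The proof is in Appendix \ref{apL}. The theorem covers the default initialization from any $x^0$ close enough to $x^\star$.

\subsection{Local convergence of Algorithm 2}
The threshold $\gamma_\star$ is positive because $Q_2Q_1$ is not symmetric. The symmetric sweep replaces this product by $Q_1Q_2Q_1$, whose numerical range is real.

\begin{thm}\label{thmS}
Let Assumption \ref{assL} hold with $M_1=M_2=0$. Then both conclusions of Theorem \ref{thmL} hold for Algorithm 2 with every $\beta>0$.
\end{thm}
See Appendix \ref{apS}.

\section{Sharpness Examples}\label{secEx}
Both examples use the standard ADMM, either metric and any $\varepsilon>0$.

\subsection{The global threshold}
\begin{prop}\label{propCycle}
Fix a scan covering the image and a value $\|f\|_\infty>0$, and let $0<\beta<2\rho$. There are data $f$ with this maximum, and bounds $C_\omega,C_u$, for which the standard ADMM has a cycle of period two with $z^{k+1}=-z^k\ne0$. Sufficient overlap holds along the cycle. If $\beta<3\rho/2$, the cycle can be reached from a default initialization.
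\end{prop}
\begin{proof}
Let $e\in\mathbb R^m$ be the indicator vector of the zero frequencies of all frames, and let $f=\|f\|_\infty e$. The function $\varrho(a)=\big(\frac{\|f\|_\infty+\varepsilon}{a^2+\varepsilon}\big)^{\kappa/2}-1$ decreases from $\rho$ to $-1$ on $[0,\infty)$. Choose $a>0$ with $\mu:=\varrho(a)/\beta\in(\frac12,1)$, and put $b=(2\mu-1)a\in(0,a)$. Take $C_\omega=C_u=C_0$ with $\sqrt{\bar m}\,C_0^2=b$, so that $\A(C_0\mathbf 1,C_0\mathbf 1)=be$. Define
\[
X_\pm=(\mp C_0\mathbf 1,\ C_0\mathbf 1,\ \pm ae,\ \pm\beta\mu ae).
\]
Start at $X_+$. Then $z+\Lambda/\beta=(1+\mu)ae$ and $(1+\mu)a>b$, so Steps 1 and 2 return $\omega=u=C_0\mathbf 1$. Step 3 minimizes $\G(z)+\frac\beta2\|z+(1-\mu)ae\|^2$. A minimizer vanishes off the support of $e$. On the support, each entry has the form $-a'$ with $a'\ge0$ and
\[
a'\big(1-\varrho(a')/\beta\big)=(1-\mu)a>0.
\]
The left side is strictly increasing where it is positive, so $a'=a$. By \eqref{eqLam}, the next iterate is $X_-$. The iteration commutes with a change of sign of $(\omega,z,\Lambda)$, so $X_-$ is followed by $X_+$. The weights are constant and positive.

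If $\beta<3\rho/2$, we may take $\mu=2/3$, so that $b=(1-\mu)a$. The default initialization with $\omega^0=u^0=C_0\mathbf 1$ then gives $X^1=(C_0\mathbf 1,C_0\mathbf 1,ae,\beta\mu ae)$ and $X^2=X_-$.
\end{proof}
Thus $\beta_0$ cannot be lowered in Theorem \ref{thmG} when $\varepsilon\le\|f\|_\infty/2$.

\subsection{The local threshold}
\begin{prop}\label{propUnstable}
Let $0<\beta<\kappa\gamma_\star$. There is a noise-free instance satisfying Assumption \ref{assL} with $M_1=M_2=0$, and a neighborhood $U$ of $X^\star$, such that the standard ADMM leaves $U$ from some default initializations with $x^0$ arbitrarily close to $x^\star$.
\end{prop}
\begin{proof}
\textbf{i) Parameters.} Choose $h\in(0,\kappa)$ with $\gamma:=\beta/h<\gamma_\star$, and $s\in[0,1]$ with $\Pi(\gamma,s)<0$. By \eqref{eqPi}, $s\in(\frac12,1)$. Define $\vartheta\in(0,\pi/2)$ by $\cos\vartheta=1-\frac1{2s}$, and put
\begin{equation}\label{eqw}
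w=s\big(s+(1-s)e^{\ii\vartheta}\big).
\end{equation}
Then $|w|^2=s^3$ and $2\Re w=3s-1$. By part i) of Appendix \ref{apRoot}, $\chi_{\gamma,w}$ has a root of modulus greater than $1$. This persists under small changes of $s$ and $\vartheta$ in \eqref{eqw}, so we may assume that $s$ and $\vartheta/2\pi$ are rational.

Write $s=J_0/J$ and $J_1=J-J_0$. Let $N\ge J$ be a multiple of twice the squared denominator of $\vartheta/2\pi$. Then $l=N\vartheta/2\pi$ is an integer and $l^2/N$ is an even integer. Choose $a>0$ with $\kappa a^2N/(a^2N+\varepsilon)=h$.

\textbf{ii) The instance.} The probe and the image are indexed by $t=(t_1,t_2)\in\mathbb Z_N^2$. For $b\in\{0,1\}$ there are $J_b$ frames of type $b$, given by the periodic shifts $(\Sj u)(t)=u(t+(b,i))$ with $0\le i<J_b$. Let $\zeta(t_1)=\zeta_0e^{\ii\pi t_1^2/N}$, where $|\zeta_0|=1$ is chosen so that $\prod_{t_1\in\mathbb Z_N}\zeta(t_1)=1$. There is a unimodular $u^\star$, independent of $t_2$, with $u^\star(t_1+1)=\zeta(t_1)u^\star(t_1)$. Put $\omega^\star=a/u^\star$, and take $C_\omega>a$ and $C_u>1$.

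The exit waves of the two types are $\Psi_0=a$ and $\Psi_1=a\zeta$. The transform $\F\Psi_0$ is supported at the origin. The cyclic autocorrelation of $\zeta$ vanishes at all nonzero shifts, so $|\F\Psi_1|^2$ equals $a^2N$ on one line of $N$ frequencies and vanishes elsewhere.

\textbf{iii) An invariant subspace.} Identify $(c_0,c_1)\in\C^2$ with the vector in $\C^m$ whose frames of type $b$ are $\F\big(\Re(c_be^{\ii\vartheta t_1})\Psi_b\big)$. Call the resulting real subspace $\mathcal E$.

A frame of type $0$ of such a vector is supported at the frequencies $(\pm l,0)$, where $z^\star$ vanishes. For type $1$, the identity $e^{\pm\ii\vartheta t_1}\zeta(t_1)=\zeta(t_1\pm l)$ shows that the frame equals $\F\Psi_1$ multiplied, at frequency $(k_1,k_2)$, by the real number $\Re(c_1e^{\ii\vartheta k_1})$. Hence \eqref{eqH} gives
\[
H(c_0,c_1)=(0,hc_1).
\]
Since $|\Psi_b|\equiv a$, the orthogonal projections $I-Q_1$ and $I-Q_2$ average the factors $\Re(c_be^{\ii\vartheta t_1})$ over the frames, at a fixed probe pixel and a fixed image pixel respectively. Therefore
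\begin{align*}
(I-Q_1)(c_0,c_1)&=\big(sc_0+(1-s)c_1\big)(1,1),\\
(I-Q_2)(c_0,c_1)&=\big(sc_0+(1-s)e^{-\ii\vartheta}c_1\big)(1,e^{\ii\vartheta}).
\end{align*}
It follows that $\mathcal E\subset\ran B$, and that the second component of $Q_2Q_1(0,c_1)$ is $wc_1$.

\textbf{iv) Growth of the linearization.} Near $X^\star$, one iteration is a smooth map $\mathcal T$. This follows from Lemma \ref{lemLin} and the implicit function theorem, since $W_1$, $W_2$ and $\beta I+H$ are invertible. With $\dot y=B\dot x$, its derivative $\mathcal T'$ at $X^\star$ acts by
\[
\dot y^+=\dot y+(I-Q_2Q_1)(\dot z+\dot\Lambda/\beta-\dot y),\qquad
\dot\Lambda^+=\dot\Lambda+\beta(\dot z^+-\dot y^+)=-H\dot z^+ .
\]
Start from $\dot X=(\dot x,B\dot x,0)$ with $B\dot x=(0,1)\in\mathcal E$. Then $\dot y,\dot z,\dot\Lambda$ stay in $\mathcal E$, and the first components of $\dot\Lambda$ and $\dot z-\dot y$ stay zero. For $k\ge1$, the second components $y_k,z_k,\Lambda_k$ satisfy
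\[
\beta z_k=-\gamma\Lambda_k,\qquad\beta y_k=\Lambda_{k-1}-(1+\gamma)\Lambda_k,\qquad y_{k+1}=wy_k+(1-w)(z_k+\Lambda_k/\beta).
\]
Eliminating $y_k$ and $z_k$ gives
\[
(1+\gamma)\Lambda_{k+1}-(\gamma+2w)\Lambda_k+w\Lambda_{k-1}=0,\qquad\Lambda_0=0,\quad\Lambda_1=-\beta/(1+\gamma).
\]
The product of the roots of $\chi_{\gamma,w}$ has modulus less than $1$, so they satisfy $|\lambda_+|>1>|\lambda_-|$. Thus $\Lambda_k=\Lambda_1(\lambda_+^k-\lambda_-^k)/(\lambda_+-\lambda_-)$ grows exponentially.

\textbf{v) The nonlinear iteration.} Split vectors as $Y=Y'+Y''$ along the spectral subspaces of $\mathcal T'$ for $|\lambda|>1$ and $|\lambda|\le1$. Choose $\eta>0$ and norms on these subspaces with $\|\mathcal T'Y'\|\ge(1+3\eta)\|Y'\|$ and $\|\mathcal T'Y''\|\le(1+\eta)\|Y''\|$. Put $\|Y\|=\max\{\|Y'\|,\|Y''\|\}$. Let $U$ be a ball about $X^\star$ on which $\|\mathcal T(X^\star+Y)-X^\star-\mathcal T'Y\|\le\eta\|Y\|$. Inside $U$, the iteration preserves the cone $\|Y''\|\le\|Y'\|$ and multiplies $\|Y'\|$ by at least $1+2\eta$ on that cone.

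By iv), $\dot X'\ne0$, so $(\mathcal T')^{k_0}\dot X$ is interior to the cone for some $k_0$. The same is then true of $X^{k_0}-X^\star$ for the default initialization at $x^0=x^\star+\tau\dot x$, for all small $\tau>0$. These sequences must leave $U$.
\end{proof}

\begin{rem}
The penalties used for noisy data in \cite{CEM}, namely $0.2$ and $0.5$ for pAGM and $0.3$ for pIPM, lie above $\kappa\gamma_\star$. Those used for noiseless data, $0.04$ and $0.1$, lie below it. By Proposition \ref{propUnstable}, their success depends on the instance. Theorem \ref{thmS} covers all of these values.
\end{rem}

\section{Conclusions}\label{secEnd}
Sufficient overlap is not needed for the convergence of the exit waves, the multipliers and the lit pixels in ADMM for BP-PR. The penalty has two thresholds. The global one, $2\rho$, grows without bound as $\varepsilon\to0$, while the local one is the constant $\kappa\gamma_\star$. We have not proved convergence of unlit pixels whose weights degenerate, and we have not estimated the radius $\delta$ in Theorem \ref{thmL}. As in \cite[Theorem 1]{CEM}, all subproblems are assumed to be solved exactly.

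\appendix
\section{Proof of Lemma \ref{lemDec}}\label{apDec}
Let $k\ge1$, so that $x^k$ is feasible and \eqref{eqLam} holds. The objective of Step 1 decreases by
\begin{equation}\label{eqdk}
d_k=\max_{\omega\in\mathscr X_1}\Big\{-\ip{\nabla_\omega\mathcal L(X^k)}{\omega-\omega^k}-\tfrac12\|\omega-\omega^k\|^2_{W_1^k}\Big\}.
\end{equation}
Expanding this quadratic about its constrained optimum $\omega^{k+1}$ gives $d_k\ge\frac12\|E_\omega^{k+1}\|^2_{W_1^k}$. The proximal term is nonnegative, so Step 1 lowers $\Upsilon$ by at least $d_k$. In the same way, Step 2 lowers it by at least $\frac12\|E_u^{k+1}\|^2_{W_2^k}$.

Put $e=E_z^{k+1}$ and $d=\nabla\G(z^{k+1})-\nabla\G(z^k)=-E_\Lambda^{k+1}$. By the optimality condition of Step 3, Steps 3 and 4 together lower $\Upsilon$ by
\begin{equation}\label{eq34}
b+\tfrac\beta2\|e\|^2-\tfrac1\beta\|d\|^2,\qquad b:=\G(z^k)-\G(z^{k+1})+\ip{\nabla\G(z^{k+1})}e .
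\end{equation}
A convex function $F$ with $L_F$-Lipschitz gradient satisfies $F(a)-F(a')-\ip{\nabla F(a')}{a-a'}\ge\|\nabla F(a)-\nabla F(a')\|^2/(2L_F)$; see \cite[Theorem 2.1.5]{Nes}. By Lemma \ref{lemCurv}, this applies to $F=\G+\frac{\beta_0}4\|\cdot\|^2$ with $L_F=\frac32\beta_0$, and yields
\[
b\ge\tfrac1{3\beta_0}\|d\|^2+\tfrac13\ip de-\tfrac{\beta_0}6\|e\|^2 .
\]
Moreover, $d=\bar He$ for an averaged Hessian $\bar H$ with spectrum in $[-\beta_0/2,\beta_0]$. Hence $\ip{d+\frac{\beta_0}2e}{\beta_0e-d}\ge0$, that is, $\ip de\ge\frac2{\beta_0}\|d\|^2-\beta_0\|e\|^2$. Therefore $b\ge\frac1{\beta_0}\|d\|^2-\frac{\beta_0}2\|e\|^2$. Inserting this in \eqref{eq34} proves the stated decrease, and shows that $d_k\le D_k$.

Finally, let $y^k=\A(x^k)$. By \eqref{eqLam} and $\nabla^2\G\preceq\ell I$,
\[
\Upsilon(X^1)\ge\Upsilon(X^k)\ge\G(y^k)+\tfrac{\beta-\ell}2\|z^k-y^k\|^2\ge0 .
\]
Since $x^k$ is bounded, so is $z^k$, and then so is $\Lambda^k$ by \eqref{eqLam}. \qed

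\section{Proof of Lemma \ref{lemRel}}\label{apRel}
Let $\tau>0$ bound all weights from above, and let $\mathcal N_i$ denote the normal cone of $\mathscr X_i$. Put $g=\nabla_\omega\mathcal L(X^k)$, let $\widetilde\omega$ be the projection of $\omega^k-g/\tau$ onto $\mathscr X_1$, and set
\[
e=\widetilde\omega-\omega^k,\qquad\widetilde X^k=(\widetilde\omega,u^k,z^k,\Lambda^k).
\]
Then $-g-\tau e\in\mathcal N_1(\widetilde\omega)$, which implies $-\ip ge\ge\tau\|e\|^2$. Testing \eqref{eqdk} with $\widetilde\omega$ gives $D_k\ge-\ip ge-\frac\tau2\|e\|^2$. Hence
\[
\tau\|e\|^2\le-\ip ge\le2D_k .
\]
The Hessian of $\mathcal L$ in $\omega$ lies between $0$ and $\tau I$, so
\[
-2D_k\le\ip ge\le\Upsilon(\widetilde X^k)-\Upsilon(X^k)\le\ip ge+\tfrac\tau2\|e\|^2\le0 .
\]
This proves the first two estimates.

Step 2 of the preceding iteration gives $-\nabla_u\mathcal L(x^k,z^{k-1},\Lambda^{k-1})-\alpha_2M_2^{k-1}E_u^k\in\mathcal N_2(u^k)$. Thus $\partial\Upsilon(\widetilde X^k)$ contains the vector with components
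\begin{gather*}
\nabla_\omega\mathcal L(\widetilde X^k)-\nabla_\omega\mathcal L(X^k)-\tau e,\qquad
\nabla_u\mathcal L(\widetilde X^k)-\nabla_u\mathcal L(x^k,z^{k-1},\Lambda^{k-1})-\alpha_2M_2^{k-1}E_u^k,\\
\nabla_z\mathcal L(\widetilde X^k),\qquad\nabla_\Lambda\mathcal L(\widetilde X^k).
\end{gather*}
We have $\nabla_z\mathcal L(X^k)=E_\Lambda^k$, $\nabla_\Lambda\mathcal L(X^k)=E_\Lambda^k/\beta$ and $\|\alpha_2M_2^{k-1}E_u^k\|^2\le\tau\|E_u^k\|^2_{W_2^{k-1}}$. Since $\nabla\mathcal L$ is Lipschitz on bounded sets, the vector has norm at most
\[
C\big(\|e\|+\|E_z^k\|+\|E_\Lambda^k\|+\|E_u^k\|_{W_2^{k-1}}\big).
\]
Lemma \ref{lemDec} now gives the third estimate. \qed

\section{Proof of Theorem \ref{thmG}}\label{apG}
By Lemma \ref{lemDec}, $\Upsilon(X^k)$ decreases to a limit $\Upsilon_\infty$, and $D_k\to0$. By Lemma \ref{lemRel}, the sequences $X^k$ and $\widetilde X^k$ have the same compact set $\Omega$ of cluster points. The function $\Upsilon$ is continuous on its closed domain, and $\partial\Upsilon$ has a closed graph. Hence $\Upsilon=\Upsilon_\infty$ and $0\in\partial\Upsilon$ on $\Omega$. This proves (b).

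We use \cite[Theorem 3.1]{BDL}: if $F$ is subanalytic, has a closed domain and is continuous on it, then near each critical point $a$ one has $|F-F(a)|^\theta\le C\dist(0,\partial F)$ for some $\theta\in[0,1)$. This applies to $\Upsilon$, which is the sum of an analytic function and the indicator of a closed semialgebraic set. Covering $\Omega$ by finitely many such neighborhoods, we obtain one exponent $\theta\in(\frac12,1)$ that works at $\widetilde X^k$ for all large $k$. With $\Delta_k=\Upsilon(X^k)-\Upsilon_\infty$, Lemma \ref{lemRel} gives, for large $k$,
\[
\Delta_{k+1}\le|\Upsilon(\widetilde X^k)-\Upsilon_\infty|+D_k\le C(D_{k-1}+D_k)^{1/(2\theta)} .
\]
Thus $\Delta_{k+1}^{2\theta}\le C(\Delta_{k-1}-\Delta_{k+1})$.

We solve this recursion as in \cite{AB}. Put $q=2\theta-1\in(0,1)$, and assume that all $\Delta_k$ are positive, since otherwise the bound below is trivial. If $\Delta_{k+1}\ge\Delta_{k-1}/2$, then
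\[
\Delta_{k+1}^{-q}-\Delta_{k-1}^{-q}\ge q\Delta_{k-1}^{-2\theta}(\Delta_{k-1}-\Delta_{k+1})\ge c .
\]
Otherwise the same difference is at least $(2^q-1)\Delta_1^{-q}$. Hence $\Delta_k=O(k^{-1/q})=O(k^{-1-2\nu})$ with $\nu=(1-q)/(2q)>0$. By the Cauchy--Schwarz inequality, $\sum_{i=k}^{2k-1}\sqrt{D_i}\le\sqrt{k\Delta_k}=O(k^{-\nu})$. Summing over dyadic blocks gives
\begin{equation}\label{eqTail}
\sum\nolimits_{i\ge k}\sqrt{D_i}=O(k^{-\nu}).
\end{equation}
Part (a) follows from \eqref{eqTail}, Lemma \ref{lemDec}, \eqref{eqLam} and the identity $\A(x^k)=z^k-E_\Lambda^k/\beta$.

If the weights of a pixel have a positive lower limit, Lemma \ref{lemDec} bounds its increments by $C\sqrt{D_k}$ for large $k$, and \eqref{eqTail} applies again. Finally, $\omega^k(t)u^k(\iota_j(t))\to(\F^{-1}z_j^\infty)(t)$ by (a), and both factors are bounded. So the modulus of each bright pixel has a positive lower limit. By \eqref{eqW}, the same is true of the weights of all its neighbors. This proves (c). \qed

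\section{Proof of Lemma \ref{lemLin}}\label{apLin}
All limits are taken as $(X,f)\to(X^\star,f^\star)$. Let $y=\A(x)$, and write $\widehat W_i$ for the matrices \eqref{eqW} of the current iteration. The unconstrained minimizers in Steps 1 and 2 satisfy
\begin{equation}\label{eqNormal}
\widehat W_1E_\omega=\A(\cdot,u)^T(\beta\xi+\Lambda),\qquad
\widehat W_2E_u=\A(\omega^+,\cdot)^T\big(\beta\xi+\Lambda-\beta\A(E_\omega,u)\big).
\end{equation}
By Assumption \ref{assL} we obtain, in turn, $\widehat W_1\to W_1$, $E_\omega\to0$, $\widehat W_2\to W_2$ and $E_u\to0$. The bounds are therefore inactive, and \eqref{eqNormal} describes the actual steps. Put $y^+=\A(x^+)$ and $a=y^+-\Lambda/\beta$, so that $a\to z^\star$. Since $\G\ge0$, every minimizer in Step 3 satisfies $\frac\beta2\|z^+-a\|^2\le\G(a)\to0$. Hence $X^+\to X^\star$.

Now let $\Lambda=-\nabla\G(z)=-\nabla\G(y)-H\xi+o(\|\xi\|)$. The two components of $g$ are $\A(\cdot,u)^T\nabla\G(y)$ and $\A(\omega,\cdot)^T\nabla\G(y)$. Also $\A(E_\omega,\cdot)^T\nabla\G(y)=o(\|E_\omega\|)$, because $\nabla\G(y)\to0$. Thus \eqref{eqNormal} gives
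\[
x^+-x=v+o(\|r\|),\qquad y^+-y=Bv+o(\|r\|).
\]
Steps 3 and 4 give
\[
\beta\xi^+=\nabla\G(z)-\nabla\G(z^+)=\bar H\big(\xi-\xi^+-(y^+-y)\big)
\]
with an averaged Hessian $\bar H\to H$. Solving for $\xi^+$ yields the second component of $Rr$, up to $o(\|r\|)$. Since $\nabla^2\phi\to B^THB$ on the segment $[x,x^+]$, Taylor's formula yields the expansions of $g^+$ and $\phi(x^+)$. Finally, $z^+-z=y^+-y+\xi^+-\xi$ and $\Lambda^+-\Lambda=\beta\xi^+$ are $O(\|r\|)$. \qed

\section{Proof of Lemma \ref{lemRoot}}\label{apRoot}
\textbf{i) A stability criterion.} By the Schur--Cohn test, if $a_2>|a_0|$, then both roots of $a_2\lambda^2+a_1\lambda+a_0$ lie in the open unit disk if and only if $|a_2a_1-a_0\overline{a_1}|<a_2^2-|a_0|^2$. For $\chi_{\gamma,w}$ with $\gamma>0$ and $|w|\le1$, this condition is $\Phi>0$, where
\[
\Phi=\big((1+\gamma)^2-|w|^2\big)^2-\big|\gamma(1+\gamma)+(2+\gamma)w-2|w|^2\big|^2 .
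\]
If both roots lie in the closed disk, applying the test to $\chi_{\gamma,w}((1+\eta)\lambda)$ and letting $\eta\downarrow0$ gives $\Phi\ge0$. So $\Phi<0$ forces a root with $|\lambda|>1$.

With $\mu=2\Re w$ and $s=|w|^{2/3}$, expansion gives
\begin{equation}\label{eqPhi}
\Phi=(2-\mu)\gamma^3+(5+s^3-3\mu)\gamma^2+2(1-s^3)(2-\mu)\gamma+1-6s^3-3s^6+4s^3\mu .
\end{equation}
This expression is affine in $\mu$, and at $\mu=3s-1$ it equals $(1-s)\Pi(\gamma,s)$.

\medskip\noindent\textbf{ii) The constant.} For each $s\in[0,1]$, $\Pi$ is strictly increasing in $\gamma\ge0$. Hence $\min_s\Pi$ is continuous and strictly increasing. With $\sigma=1-s$,
\[
\Pi=3\gamma^3+6\gamma^2+(3\gamma^2+18\gamma-3)\sigma+(22-18\gamma-\gamma^2)\sigma^2+(6\gamma-33)\sigma^3+18\sigma^4-3\sigma^5 .
\]
At $\gamma=0.074$ and $\sigma=0.04$, this is less than $-0.0009$. At $\gamma=0.075$,
\[
\Pi\ge0.035-1.634\sigma+\sigma^2P(\sigma),\qquad P(\sigma)=20.64-32.55\sigma+18\sigma^2-3\sigma^3 .
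\]
The polynomial $P$ decreases on $[0,1]$. For $\sigma\ge0.53$ we therefore have $\sigma P(\sigma)\ge0.53\times3.09>1.634$, so $\Pi>0$. On $[0,0.53]$, $\Pi$ is at least the cubic $0.035-1.634\sigma+20.64\sigma^2-32.55\sigma^3$. This cubic is positive at both endpoints, and exceeds $0.0002$ at its only local minimum, $\sigma\approx0.0442$. Hence the zero $\gamma_\star$ exists, is unique, and lies in $(0.074,0.075)$.

\medskip\noindent\textbf{iii) Case (a).} For $w=1$ the roots are $1$ and $1/(1+\gamma)$. For $w\in[0,1)$ we have $\chi_{\gamma,w}(1)=1-w>0$ and $\chi_{\gamma,w}(-1)=1+2\gamma+3w>0$, and the product of the roots lies in $[0,1)$. So both roots of this real quadratic lie in the open disk.

\medskip\noindent\textbf{iv) Case (b).} Clearly $|w|\le1$. We claim that
\begin{equation}\label{eqBarg}
2\Re w\ge3|w|^{2/3}-1 .
\end{equation}
This inequality describes the set of third-order Bargmann invariants \cite[Theorem 2]{FWNG}, and we follow the Gram matrix argument used there. Numerical ranges of products of two projections were studied in \cite{Klaja}.

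Assume $w\ne0$, and put $n_i=(p^*Q_ip)^{1/2}>0$. Since $Q_i\succeq Q_i^2$, we may define the unit vectors
\[
p_0=(p,0),\qquad p_i=n_i^{-1}\Big(Q_ip,\ \sqrt{n_i^2-\|Q_ip\|^2}\;e_i\Big)\quad(i=1,2),
\]
where $e_1,e_2$ is the standard basis of $\C^2$. They satisfy $p_0^*p_i=n_i$ and $p_2^*p_1=w/(n_1n_2)$. Their Gram determinant is nonnegative, so
\[
1+2\Re w\ge n_1^2+n_2^2+|w|^2/(n_1n_2)^2\ge3|w|^{2/3},
\]
by the inequality of arithmetic and geometric means. This proves \eqref{eqBarg}.

If $|w|=1$, then \eqref{eqBarg} forces $w=1$, which belongs to case (a). Otherwise $s<1$ and $3s-1\le\mu\le2|w|$. The affine function \eqref{eqPhi} is positive at the left endpoint because $\gamma>\gamma_\star$. It is positive at the right endpoint by case (a) applied to $|w|$. Hence $\Phi>0$. \qed

\section{Proof of Lemma \ref{lemSpec}}\label{apSpec}
Suppose that $Rr=r$. Then $B^THBv=0$, so $HBv=0$ because $H\succeq0$. The second component of $Rr=r$ gives $\xi=0$. Thus $v=-Tg$ and $\psi(r)=-\ip{Tg}g$, which is negative for $r\ne0$ by \eqref{eqT}. If in addition $r\in\ran(R-I)$, then $g\in\ran(B^TH)$. Hence $\ip gv=0$, and so $r=0$.

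Now complexify the underlying real spaces. Suppose that $Rr=\lambda r$ with $r\ne0$, $|\lambda|\ge1$ and $\lambda\ne1$. Then
\begin{equation}\label{eqEig}
(\lambda-1)g=B^THBv,\qquad\big(\lambda(\beta I+H)-H\big)\xi=-HBv ,
\end{equation}
and the matrix acting on $\xi$ is invertible. Define $p$ by
\[
\beta p=(\beta I-H)\xi-(\lambda-1)^{-1}HBv .
\]
Then $v=\beta TB^Tp$, so $Bv=(I-Q_2Q_1)p$ by \eqref{eqT}. If $p=0$, then $v=0$, and \eqref{eqEig} gives $r=0$. We may therefore assume $\|p\|=1$.

Let a subscript $h$ denote the component in the eigenspace of $H$ for the eigenvalue $h\in[0,\kappa)$. By \eqref{eqEig},
\[
p_h=-\frac{h(2\lambda-1)}{(\lambda-1)\big(\lambda(\beta+h)-h\big)}\,(Bv)_h .
\]
Hence $p_h=0$ for $h=0$, while for $h>0$
\[
(2\lambda-1)(Bv)_h+(\lambda-1)\big((1+\beta/h)\lambda-1\big)p_h=0 .
\]
Multiply by $p_h^*$ and sum over $h>0$. With
\[
w=p^*Q_2Q_1p,\qquad\gamma=\sum_{h>0}\frac\beta h\|p_h\|^2>\frac\beta\kappa\ge\gamma_\star,
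\]
we obtain
\[
0=(2\lambda-1)(1-w)+(\lambda-1)\big((1+\gamma)\lambda-1\big)=\chi_{\gamma,w}(\lambda).
\]
This contradicts Lemma \ref{lemRoot}(b). \qed

\section{Proof of Theorem \ref{thmL}}\label{apL}
\textbf{i) A gradient inequality.} We first find $\theta\in[\frac12,1)$ and numbers $m_f$, tending to $0$ as $f\to f^\star$, such that
\begin{equation}\label{eqLoj}
\phi(x)\ge m_f,\qquad(\phi(x)-m_f)^\theta\le C\|\nabla\phi(x)\|
\end{equation}
near $x^\star$, with the neighborhood and $C$ independent of $f$. In case (a), take $m_f=0$. Then \eqref{eqLoj} is the {\L}ojasiewicz inequality, as stated in Appendix \ref{apG}, for the analytic function $\phi\ge0$.

In case (b), \eqref{eqH} shows that $\mathcal K=\ker(B^THB)$ is the kernel of the derivative of $|\A|^2$ at $x^\star$. So $\mathcal K$ is the tangent space of $\Gamma x^\star$. Choose a subspace $\mathfrak m$ of the Lie algebra of $\Gamma$ that is mapped bijectively onto $\mathcal K$ by $Z\mapsto Zx^\star$. By the inverse function theorem,
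\[
x=e^Z(x^\star+\eta),\qquad(Z,\eta)\in\mathfrak m\times\mathcal K^\perp,
\]
defines coordinates near $x^\star$. For every $f$, the value $\phi(x)=\phi(x^\star+\eta)$ depends only on $\eta$. At $(\eta,f)=(0,f^\star)$, its gradient in $\eta$ vanishes and its Hessian in $\eta$ is positive definite. For $f$ near $f^\star$, it is thus uniformly strongly convex on a fixed ball. By the implicit function theorem, it has a minimizer $\eta_f$ there with $\|\eta_f\|\le C\|f-f^\star\|$. Strong convexity and the chain rule give \eqref{eqLoj} with $\theta=\frac12$ and $m_f=\phi(x^\star+\eta_f)$.

\medskip\noindent\textbf{ii) A Lyapunov function.} By Lemma \ref{lemSpec}, each $r$ splits uniquely as $r=r_0+r_1$, with $r_0\in\ker(R-I)$ and $r_1\in\ran(R-I)$. Both subspaces are $R$-invariant, and $R$ has spectral radius less than $1$ on the second. Hence $\|r_1\|_*^2=\sum_{i\ge0}\|R^ir_1\|^2$ is finite, and $\|Rr_1\|_*^2=\|r_1\|_*^2-\|r_1\|^2$.

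Since $\psi$ is negative definite on $\ker(R-I)$, there is $K>0$ such that $\psi(r)-K\|r_1\|^2$ is negative definite on the whole space. Define
\[
V(X)=\phi(x)-m_f+K\|r_1\|_*^2 .
\]
By Lemma \ref{lemLin}, if $\Lambda=-\nabla\G(z)$, then
\[
V(X^+)-V(X)=\psi(r)-K\|r_1\|^2+o(\|r\|^2).
\]
Together with \eqref{eqLoj}, this gives a closed ball $U'\subset U$ about $X^\star$ such that, for all such $X\in U'$ and all $f$ under consideration close enough to $f^\star$,
\begin{equation}\label{eqV}
0\le V(X^+)\le V(X)-c\|r\|^2,\qquad V(X)^\theta\le C\|r\|,\qquad\|X^+-X\|\le C\|r\| .
\end{equation}

\medskip\noindent\textbf{iii) Convergence.} We use the trapping argument of \cite{AMA}. Let $V_k=V(X^k)$. If $k\ge1$ and $X^k\in U'$, then \eqref{eqV} and the concavity of $t\mapsto t^{1-\theta}$ give
\[
\|X^{k+1}-X^k\|\le C\big(V_k^{1-\theta}-V_{k+1}^{1-\theta}\big).
\]
This also holds when $V_k=0$, since then $r^k=0$. As long as $X^1,\dots,X^k\in U'$, we thus have
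\[
\|X^{k+1}-X^\star\|\le\|X^1-X^\star\|+CV_1^{1-\theta}.
\]
By Lemma \ref{lemLin}, the right side tends to $0$ with $\delta$. For small $\delta$, induction shows that the sequence stays in $U'$ and has finite length. By \eqref{eqV}, $r^k\to0$ and $V_k\to0$. Hence the limit satisfies $z^\infty=\A(x^\infty)$ and $\phi(x^\infty)=m_f$.

In case (a), this means $|\A(x^\infty)|^2=f$, and $\Lambda^\infty=0$ by \eqref{eqLam}. In case (b), $\theta=\frac12$ gives $V_{k+1}\le(1-c)V_k$ and $\|X^k-X^\infty\|\le CV_k^{1/2}$, which is R-linear convergence. Moreover, $x^\infty=e^Z(x^\star+\eta_f)$ with $Z$ bounded. So $x^\infty$ is a local minimizer, and it lies within $C\|f-f^\star\|$ of $e^Zx^\star\in\Gamma x^\star$. \qed

\section{Proof of Theorem \ref{thmS}}\label{apS}
Here $W_i=\beta A_i^TA_i$, so $Q_1$ and $Q_2$ are orthogonal projections. After Step 2$'$, the total probe increment satisfies
\[
\beta\A(\cdot,u^+)^T\A(E_\omega,u^+)=\A(\cdot,u^+)^T\big(\beta\xi+\Lambda-\beta\A(\omega,E_u)\big).
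\]
This has the form of the second equation in \eqref{eqNormal}, with the roles of the probe and the image exchanged. The argument of Appendix \ref{apLin} therefore proves Lemma \ref{lemLin} for Algorithm 2, with $T$ in \eqref{eqR} replaced by the map $T':(b_1,b_2)\mapsto(v_1,v_2)$ given by
\[
v_2=W_2^{-1}(b_2-Y^Tb_1),\qquad v_1=W_1^{-1}b_1-Yv_2,\qquad Y=\beta W_1^{-1}A_1^TA_2 .
\]
For $b\ne0$,
\[
\ip{T'b}b=\|b_1\|^2_{W_1^{-1}}+\|b_2-Y^Tb_1\|^2_{W_2^{-1}}>0 .
\]
For $b=\beta B^Tp$ we find $A_2v_2=(I-Q_2)Q_1p$ and $A_1v_1=(I-Q_1)(p-A_2v_2)$. Since $Q_1^2=Q_1$, it follows that $I-\beta BT'B^T=Q_1Q_2Q_1$.

Appendix \ref{apSpec} uses $T$ only through \eqref{eqT}. With $T'$ it leads to $\chi_{\gamma,w}(\lambda)=0$, where now $\gamma>0$ and $w=p^*Q_1Q_2Q_1p\in[0,1]$. By Lemma \ref{lemRoot}(a), the conclusions of Lemma \ref{lemSpec} hold for every $\beta>0$. Appendix \ref{apL} uses the algorithm only through \eqref{eqLam} and Lemmas \ref{lemLin} and \ref{lemSpec}, so it applies unchanged. \qed

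\end{document}
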